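# Team Games with Correlated Adversaries at Inverse-Polynomial Precision: Strictly Between UEOPL and CLS in the Black-Box Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash equilibria of two-team zero-sum games admit an FPTAS when one team is a single player (Anagnostides et al., EC '23), and are PPAD-hard to approximate in general. The former work left open an intermediate setting, in which many adversaries may correlate their strategies. We study the version in which only the adversaries observe the correlation device and deviations are unilateral. We assume that the precision is inverse polynomial and that expected payoffs can be approximated in polynomial time.

We show that this problem belongs to CLS and is UEOPL-hard. We then prove that neither class captures it: in the black-box model, it is *not* CLS-hard and does *not* belong to UEOPL. All four results also hold when each team has a private device, and when only coarse deviations are allowed. The separation from CLS rests on a new averaging argument: correlated adversaries can spread their knowledge over many parallel computation paths, so that the opposing team learns none of them.

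## 1 Introduction

In a *two-team zero-sum game*, two groups of players with a common objective inside each group compete against each other. The complexity of such games depends on who can correlate with whom, and the extreme cases are understood. If all players share one correlation device, a correlated equilibrium can be found in polynomial time in most succinct games (Papadimitriou and Roughgarden, 2008). If nobody can correlate, finding a Nash equilibrium is PPAD-complete even at inverse-polynomial precision (Anagnostides et al., 2026; Bernasconi et al., 2026a).

Between these extremes lie the *adversarial team games* of von Stengel and Koller (1997), in which independent teammates face a single adversary. Anagnostides et al. (2023) proved that Nash equilibria of these games admit a fully polynomial-time approximation scheme (FPTAS), and are CLS-complete at exponentially small precision. They observed that a group of correlated adversaries can be treated as one player, but one with exponentially many actions, and they left that case open.

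If the group may deviate jointly, the problem is NP-hard for a simple reason: it includes maximizing a succinct function. The interesting version keeps deviations unilateral, as in Aumann's (1974) correlated equilibrium, and hides the adversaries' device from their opponents.

**Question 1.** *What is the complexity of computing an equilibrium when correlation is available within a team, but not across teams?*

### 1.1 Our Contributions

We consider two problems. In TeamVsCorrelated, one team plays independently and the other plays a correlated equilibrium against it. In CorrelatedVsCorrelated, both teams have private devices and only coarse deviations count. Every solution of the first solves the second, so our results also cover the notions in between.

**Theorem.** *Suppose that payoffs lie in $[0,1]$, that expected payoffs can be approximated in polynomial time (Assumption 1), and that $1/\epsilon$ is polynomial. Then each of the two problems*

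1. *belongs to CLS, and is solvable in polynomial time for every fixed $\epsilon$;*
2. *is UEOPL-hard, even with two actions per player;*
3. *is not CLS-hard under black-box reductions;*
4. *does not reduce to UEOPL under black-box reductions.*

Item 1 shows that a single private device takes the problem from PPAD down to CLS. Item 2 shows that the FPTAS for one adversary does not extend to correlated adversaries, unless all of UEOPL is solvable in polynomial time. That class contains the P-matrix linear complementarity problem and is hard under cryptographic assumptions (Fearnley et al., 2020; Hubáček and Yogev, 2020).

Our main results are Items 3 and 4. One might expect the gap between the first two items to close with a better reduction. We prove that, in the black-box model, it cannot be closed from either side. We are not aware of another equilibrium problem for which both separations are known.

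The results share one explanation: a player responds only to the *average* behavior of the opposing team. Suppose the teams race along a long line of verifiable states. If each position has only a few valid states, the average reveals them, and the team that is behind can catch up. An equilibrium must then contain the end of the line. This gives Items 2 and 4, since two states per position are already too many for UEOPL. If there are many parallel lines, the adversaries can spread over them, and their average reveals none. This produces equilibria far from every endpoint, and gives Item 3.

Our assumption on expectations is weaker than the exact one of Anagnostides et al. (2023). Items 1 and 3 therefore cover their model, while our hard instances for Items 2 and 4 satisfy only the approximate form.

### 1.2 Further Related Work

Anagnostides et al. (2025) proved CLS-completeness for two teammates against one adversary, and Hollender et al. (2025) treated adversaries who do not interact. The PPAD-hardness results above build on Bernasconi and Castiglioni (2026); Bernasconi et al. (2026b) give a query lower bound for min-max optimization. None of these works allows correlation.

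Correlation with joint deviations has been studied extensively (e.g., Celli and Gatti, 2018). Zhang (2025) considers a team that plays a correlated equilibrium against one adversary. Anagnostides and Zheng (2026) show that a different refinement of coarse correlated equilibrium is in CLS and as hard as P-matrix complementarity; that problem has an FPTAS.

Several of our tools have precedents. Ordering oracle answers lexicographically to obtain a local search problem is familiar from bounded arithmetic (Buss and Krajíček, 1994). Our hard game combines refereed bisection (Canetti et al., 2013) with the polynomial designs of Nisan and Wigderson (1994). Checkpoints along a line also appear in the reductions of Fearnley et al. (2020) and Batziou et al. (2026).

Göös et al. (2022) separated UEOPL from CLS in the black-box model by gluing partial inputs. Section 4.2 combines that idea with the certificate argument of Blum and Impagliazzo (1987). The gradual revelation of a random input in Section 4.1 is in the spirit of Impagliazzo and Rudich (1989).

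## 2 Preliminaries

### 2.1 Two-Team Zero-Sum Games with Correlation

Team $A$ has players with action sets $\mathcal A_i$, and team $B$ has players with action sets $\mathcal B_j$. Let $\mathcal A=\prod_i\mathcal A_i$ and $\mathcal B=\prod_j\mathcal B_j$, and let $s=\sum_i|\mathcal A_i|+\sum_j|\mathcal B_j|$. Team $A$ minimizes, and team $B$ maximizes, a function $U:\mathcal A\times\mathcal B\to[0,1]$. We write $x$ and $y$ for product distributions of the two teams, and extend $U$ by taking expectations. The game is given by an input $\mathcal I$ of length at least $s$.

**Assumption 1** (Approximate polynomial expectation). *Payoffs of pure profiles are computable in polynomial time. Given $x$, $y$ and $\tau>0$, a deterministic algorithm estimates $U(x,y)$ within $\tau$ in time $\mathrm{poly}(|\mathcal I|,|x|,|y|,1/\tau)$.*

A *deviation* of a player is a map from its action set to itself. It is *coarse* if the map is constant.

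**Definition 2.1.** Let $\nu$ and $\mu$ be distributions on $\mathcal A$ and $\mathcal B$. The pair $(\nu,\mu)$ is an *$\epsilon$-equilibrium* if, when $a\sim\nu$ and $b\sim\mu$ are drawn independently, no player gains more than $\epsilon$ in expectation from any deviation. It is a *coarse $\epsilon$-equilibrium* if this holds for coarse deviations.

For a team that plays a product distribution, it suffices to check coarse deviations. Distributions are represented as explicit mixtures of product distributions, of length at most a sufficiently large fixed polynomial in $s$ and $1/\epsilon$.

> **TeamVsCorrelated Problem.**
> *Input:* A game satisfying Assumption 1, and $1/\epsilon$ in unary.
> *Output:* An $\epsilon$-equilibrium $(x,\mu)$ in which $x$ is a product distribution.

> **CorrelatedVsCorrelated Problem.**
> *Input:* The same.
> *Output:* A coarse $\epsilon$-equilibrium $(\nu,\mu)$.

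An $\epsilon$-Nash equilibrium solves both problems. Since Assumption 1 is a promise, membership in a class means reducibility to a complete problem of that class.

### 2.2 Basic Background on Total Search Problems

We use the theorem that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al., 2021). Our lower bounds start from the following problem.

> **Line$_K$ Problem.**
> *Input:* $K$ in unary; circuits $\mathrm{pos}:\{0,1\}^\ell\to\{0,\dots,2^h-1\}\cup\{\bot\}$ and $S:\{0,1\}^\ell\to\{0,1\}^\ell$, with $h\ge2$; and a string $w_0$ with $\mathrm{pos}(w_0)=0$. A string $w$ with $\mathrm{pos}(w)=c\neq\bot$ is a *witness* of position $c$.
> *Output:* A *dead end*, meaning a witness $w$ with $\mathrm{pos}(S(w))\ne\mathrm{pos}(w)+1$; or $K+1$ distinct witnesses of one position.

The next fact is essentially due to Fearnley et al. (2020). Appendix A contains a proof.

**Lemma 2.2.** Line$_1$ *is UEOPL-hard, by a black-box reduction.*

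**Black-box reductions.** We use the standard decision-tree model (Beame et al., 1998; Göös et al., 2022), in which the circuits of an instance are replaced by an oracle $z$. A reduction of *cost* $d$ consists of:

- a target instance whose size parameters (string lengths, $s$, $1/\epsilon$) are at most $d$, and each of whose oracle answers is computed by a depth-$d$ decision tree on $z$;
- for each candidate solution of the target, a depth-$d$ *decoder* that outputs a solution of $z$ whenever the candidate is correct.

A *black-box reduction* is one whose cost is polynomial in the size parameters of the source. The oracle of a game supplies payoffs and the estimates of Assumption 1, the latter at inverse-polynomial accuracy.

## 3 The Complexity of Games with Correlated Adversaries

This section proves the first two items of the main theorem.

- In Section 3.1, we give a descent procedure that remains correct when its "best responses" are only consistent with one another. This yields a potential function.
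- In Section 3.2, we embed Line$_K$ in a game in which a referee compares two hash tables by bisection.

### 3.1 A Lexicographic Potential and CLS Membership

Let $\lambda=1/\lceil8/\epsilon\rceil$. Let $\hat U(x,b)\in[0,1]$ be an estimate of $U(x,b)$ within $\lambda^2$ that is a multiple of $\lambda^2$. For a coarse deviation $\delta=(i,a_i')$ of team $A$, put
$$\Delta_\delta(x,b)=U(a_i',x_{-i},b)-U(x,b).$$
Let $\hat\Delta_\delta(x,b)\in[-1,1]$ be an estimate of this quantity within $\lambda$ that is a multiple of $\lambda$.

For a distribution $p$ over such deviations, define the product distribution $x^p$ as follows. Each player $i$ independently switches to $a_i'$ with probability $\lambda p(i,a_i')$, and otherwise follows $x_i$. Someone switches with probability at most $\lambda$, and two or more players switch with probability at most $\lambda^2/2$. Hence
$$|U(x^p,b)-U(x,b)|\le\lambda,\qquad \big|U(x^p,b)-U(x,b)-\lambda\,\mathbb E_{\delta\sim p}\Delta_\delta(x,b)\big|\le2\lambda^2. \tag{1}$$

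The following procedure poses *questions* $x$ and receives arbitrary *answers* $b\in\mathcal B$.

> **Algorithm 1.**
> 1. Fix a pure profile $x$. Ask $x$, receive $b$, and set $v=\hat U(x,b)$.
> 2. Give every coarse deviation of team $A$ weight $1$. For $k=1,\dots,J=\lceil\lambda^{-2}\ln s\rceil$:
>    - Let $p_k$ be proportional to the weights. Ask $x^{p_k}$ and receive $b^k$.
>    - If $\hat U(x^{p_k},b^k)<v$, set $v\leftarrow\hat U(x^{p_k},b^k)$ and $x\leftarrow x^{p_k}$, and restart Step 2.
>    - Multiply the weight of each $\delta$ by $1-\lambda\hat\Delta_\delta(x,b^k)$.
> 3. Return $x$ and the uniform distribution on $b^1,\dots,b^J$.

Each restart lowers $v$ by at least $\lambda^2$, so there are at most $T=O(\epsilon^{-4}\log s)$ questions. The bit length of $p_k$ does not depend on $x$, so all numbers keep polynomial length.

Call a run *consistent* if, for each question $x_t$ with answer $b_t$, we have $\hat U(x_t,b')\le\hat U(x_t,b_t)$ for every $b'$ that differs from some answer of the run in at most one coordinate.

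**Lemma 3.1.** *A consistent run returns an $\epsilon$-equilibrium.*

**Proof.** Consider the last execution of Step 2. Consistency at the question $x$ gives $U(x,b')\le v+\lambda^2$ for every $b'$ within one coordinate of some $b^k$. Since there was no restart, $U(x^{p_k},b^k)\ge v-\lambda^2$.

By (1), $U(x,b^k)\ge v-\lambda^2-\lambda$. Thus no adversary gains more than $\lambda+2\lambda^2\le\epsilon$ at any $b^k$.

Also by (1), $\mathbb E_{\delta\sim p_k}\Delta_\delta(x,b^k)\ge-4\lambda$ for every $k$. For losses in $[-1,1]$, the multiplicative weights rule has average regret at most $\lambda+\ln s/(\lambda J)\le2\lambda$ (Arora et al., 2012, Theorem 2.1). Rounding the losses costs another $2\lambda$. Therefore $\frac1J\sum_k\Delta_\delta(x,b^k)\ge-8\lambda\ge-\epsilon$ for every $\delta$. ∎

**Theorem 3.2.** TeamVsCorrelated *belongs to CLS. It can be solved in time $s^{O(\epsilon^{-4}\log(2/\epsilon))}\,\mathrm{poly}(|\mathcal I|)$.*

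**Proof.** Consider local search over lists of $T$ answers. A list determines a run. Its potential is the sequence $(\hat U(x_t,b_t))_t$, padded with zeros and ordered lexicographically.

If the run is inconsistent at question $t$ because of $b'$, replace the $t$th answer by $b'$. Earlier entries of the sequence are unchanged, and entry $t$ increases. Such a move can be found in polynomial time, and a local optimum is consistent. By Lemma 3.1, the problem is in PLS.

The potential takes at most $(\lambda^{-2}+1)^T$ values, which gives the running time. Finally, an $\epsilon$-Nash equilibrium is a solution, so the problem is in PPAD (Lemma A.1). ∎

With one adversary, every question can be answered by maximizing $\hat U$, and Algorithm 1 is an FPTAS. The weaker expectation assumption is thus not a source of hardness by itself.

### 3.2 From a Line to a Game via Bisection

**Theorem 3.3.** Line$_K$ *reduces in polynomial time, and in a black-box manner, to* CorrelatedVsCorrelated *with two actions per player. In particular, both equilibrium problems are UEOPL-hard.*

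**Parameters.** Repeat each bit of every string $r=C(\ell+h+K)$ times, where $C$ is a large absolute constant. Witnesses now have length $L=r\ell$, and strings that are not repetitions have position $\bot$. Let $W_c$ be the set of witnesses of position $c$, and let $W=\bigcup_cW_c$.

Choose a prime $q$ between $80h^2K^3L^3$ and twice that number, and set
$$\epsilon=\frac1{128\,hq^2K^2L^2},\qquad \xi=2hq^2\,2^{\ell+1-r/2}.$$
For $C$ large enough, $\xi\le\min\{\epsilon/2,2^{-\ell}\}$.

To each string $w$ we associate the polynomial $P_w(\alpha)=\sum_iw_i\alpha^{i-1}$ over $\mathbb F_q$. The polynomials of two distinct strings agree at fewer than $L$ points.

**The tables.** Each team has a *cell* for every $(j,\alpha,\kappa)\in[h]\times\mathbb F_q\times\mathbb F_q$. We call $j$ the *level* and $\alpha$ the *row*. A cell consists of $L$ players with actions $\{0,1\}$, so a pure profile is a table of strings.

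The level of a position $c\ge1$ is one plus the number of its trailing binary zeros. For a witness $w$ whose position has level $j$, let $\mathrm{dist}_a(w,\alpha)$ be the fraction of bits in which $w$ differs from cell $(j,\alpha,P_w(\alpha))$ of table $a$. The table *shows* $w$ in row $\alpha$ if this distance is zero.

**The walks.** The referee draws independent uniform rows $\alpha_1,\dots,\alpha_h$ for $A$ and $\beta_1,\dots,\beta_h$ for $B$. The walk of $A$ starts at $u=0$. For $j=h,\dots,1$, it *tests* $c=u+2^{j-1}$, and sets $u\leftarrow c$ if $a$ shows some witness of $c$ in row $\alpha_j$. The walk of $B$ is defined in the same way from $b$ and the $\beta_j$.

**The score.** Suppose the walks part at a position $c$ of level $j$. The score is
$$\sigma=\begin{cases}\phantom{-}j+\dfrac1K\displaystyle\sum_{w\in W_c\text{ shown by }b}\mathrm{dist}_a(w,\alpha_j)&\text{if }B\text{ advances},\\[3mm] -j-\dfrac1K\displaystyle\sum_{w\in W_c\text{ shown by }a}\mathrm{dist}_b(w,\beta_j)&\text{if }A\text{ advances}.\end{cases}$$
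Suppose instead that both walks end at $u$. Let $F$ be the set of witnesses of $u$ that $a$ showed, with $F=\{w_0\}$ if $u=0$. With $j$ the level of $u+1$, the score is
$$\sigma=-\frac1K\sum_{w\in F:\ S(w)\in W_{u+1}}\mathrm{dist}_b(S(w),\beta_j).$$
This sum is empty if $u=2^h-1$.

A row has $q$ cells, so $|\sigma|\le h+q$. We define
$$U(a,b)=\frac12+\frac{\mathbb E[\sigma]}{2(h+q)}.$$
For $W'\subseteq W$ containing $w_0$, let $U^{W'}$ be the same game with only the strings in $W'$ counted as witnesses.

Given explicit mixtures $(\nu,\mu)$, take the most likely content of each cell in each component, and decode it by majority to a repetition string. Let $Z_0$ consist of these strings and $w_0$, and let $Z=Z_0\cup S(Z_0)$. The next lemma, proved in Appendix A, says that other witnesses are negligible.

**Lemma 3.4.** *Under $\nu\otimes\mu$, and also after any single coarse deviation, some cell holds a witness outside $Z_0$ with probability at most $\xi$. When no cell does, $U$ and $U^{W\cap Z}$ agree. Moreover, $U$ satisfies Assumption 1.*

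We say that a team is *charged for $w$* if the score contains a term measuring the distance from $w$ to that team's table. In that case both walks tested $\mathrm{pos}(w)$, and the charged team showed no witness of it.

**Lemma 3.5.** *Suppose that $W'$ has at most $K$ witnesses per position, and let $(\nu,\mu)$ be a coarse $2\epsilon$-equilibrium of $U^{W'}$. For each position $c\ge1$ and each team, the probability that the team is charged for some witness of $c$ is at most $1/(8h)$.*

**Proof.** In $U^{W'}$ we have $|\sigma|\le h+1$. Moreover, if the walks agree at all levels $j$ and higher, then $|\sigma|\le j$.

Fix $w^*\in W'_c$, let $j$ be the level of $c$, and consider team $B$. For each $\beta\in\mathbb F_q$ and $i\in[L]$, consider the deviation in which player $i$ of cell $(j,\beta,P_{w^*}(\beta))$ plays $w_i^*$. We bound from below the sum of the gains of these $qL$ deviations, for fixed tables and rows. Only the $L$ deviations with $\beta=\beta_j$ can have an effect.

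Let $c'$ be the position that $B$ tests at level $j$. The score depends on the level-$j$ cells of $b$ only through the numbers $\mathrm{dist}_b(w,\beta_j)$ for $w\in W'_{c'}$. Call it a *collision* if $P_w(\beta_j)=P_{w^*}(\beta_j)$ for some $w\in W'_{c'}\setminus\{w^*\}$. Since $c'$ is independent of $\beta_j$, a collision has probability at most $KL/q$. When it occurs, the deviations lose at most $2(h+1)L$ in total.

Suppose there is no collision. A deviation then has no effect unless both walks test $c$ and the deviation corrects a wrong bit. In that case it lowers $\mathrm{dist}_b(w^*,\beta_j)$ by $1/L$ and leaves the other distances unchanged. There are three cases.

- *The walk of $B$ does not change.* If $B$ was charged for $w^*$, the score rises by at least $1/(KL)$. Otherwise the score can change only by acquiring a nonnegative term for a newly shown $w^*$.
- *$B$ now advances at $c$, and so does $A$.* The score was at most $-j-1/(KL)$ and is now at least $-j$.
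- *$B$ now advances at $c$, and $A$ does not.* The score was at most $j$ and is now at least $j+1/(KL)$.

So no deviation loses. If $B$ is charged for $w^*$, some bit is wrong, and the corresponding deviation gains at least $1/(KL)$.

Let $\pi$ be the probability that $B$ is charged for $w^*$. Summing the equilibrium inequalities, in units of the score, gives
$$qL\cdot4(h+q)\epsilon\ \ge\ \frac1{KL}\Big(\pi-\frac{KL}q\Big)-2(h+1)L\cdot\frac{KL}q.$$
Hence
$$\pi\le8q^2KL^2\epsilon+\frac{5hK^2L^3}{q}\le\frac1{8hK}.$$
A union bound over the witnesses of $c$ proves the claim for $B$.

The argument for $A$ is the same with the signs reversed. The one addition is that a newly shown $w^*$ may join $F$, which can only lower the score. ∎

**Proof of Theorem 3.3.** Let $(\nu,\mu)$ be a coarse $\epsilon$-equilibrium of $U$. If $Z$ contains a solution of Line$_K$, we output it. Suppose for a contradiction that it does not, and put $W'=W\cap Z$. By Lemma 3.4, $(\nu,\mu)$ is a coarse $2\epsilon$-equilibrium of $U^{W'}$, so Lemma 3.5 applies.

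The endpoints of the two walks in $U^{W'}$ are independent. Let $p_A$ and $p_B$ be their distributions. If a dyadic interval has halves $I$ and $I'$, in either order, then
$$p_A(I)\,p_B(I')\le\frac1{8h}, \tag{2}$$
because in that event the walks part at the midpoint and one team is charged there.

Suppose that both distributions give an interval mass at least $1/2$. Choose a half $I$ with $p_A(I)\ge1/4$. By (2), $p_B(I')\le1/(2h)\le1/4$. Then $p_B(I)\ge1/4$, and (2) gives $p_A(I')\le1/(2h)$. Passing to $I$ therefore costs each distribution at most $1/(2h)$.

Starting from the full interval, after $h$ steps we reach a position $u$ with $p_A(u),p_B(u)\ge1/2$.

With probability at least $1/4-\xi$, both walks end at $u$ and $F\subseteq Z_0$. Since $Z$ contains no dead end, every $w\in F$ then has $S(w)\in W'_{u+1}$. So $B$ is charged for a witness of $u+1$ with probability at least $1/4-\xi>1/(8h)$, contradicting Lemma 3.5.

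The construction uses $\mathrm{pos}$ and $S$ only through polynomially many evaluations, so it is black-box. ∎

## 4 Black-Box Separations

We now show that neither bound of Section 3 is tight.

### 4.1 Correlated Adversaries Are Not CLS-Hard

We use a special case of End-of-Potential-Line, which belongs to CLS by a black-box reduction (Hubáček and Yogev, 2020; Fearnley et al., 2020).

A node is a pair of a *level* in $\{0,\dots,N\}$ and a *name* in $[N^2]$. The input is a family of vertex-disjoint paths that climb one level per step. One of them starts at a fixed node of level $0$. A query returns the predecessor and successor of a node, or reports that it lies on no path. A solution is any endpoint of a path other than the fixed node.

**Theorem 4.1.** *Every reduction from this problem to* TeamVsCorrelated *has cost $N^{\Omega(1)}$.*

We will find a strategy for team $A$ that is stable against an adversary who knows a random continuation of the path. We then plant many such continuations in one input. The proof needs only that the payoffs of pure profiles are computed by shallow trees.

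**Proof.** Suppose that a reduction of cost $d$ maps each input $z$ to a game $U_z$, with parameters $s\le d$ and $\epsilon\ge1/d$. Set
$$\theta=\frac\epsilon{2s},\qquad\lambda=\frac{\theta\epsilon}2,\qquad\gamma=\frac{\theta\epsilon^2}8,\qquad T=\Big\lceil\frac8\gamma\Big\rceil,\qquad\eta=\frac\epsilon{160},$$
$$D=d(s+1),\qquad\Lambda=\Big\lceil\frac{4DT}\eta\Big\rceil,\qquad H=(T+1)\Lambda,\qquad Q=\big\lceil32\epsilon^{-2}\ln(20s^s)\big\rceil.$$
These numbers and their inverses are at most $\mathrm{poly}(d)$. Assume for a contradiction that they are all at most $N^{1/10}$, with $N$ large.

**Step 1: an informed adversary.** Let $\omega=(\omega_1,\dots,\omega_N)$ be independent uniform names, and let $z(\omega)$ be the input consisting of the single path with these names. Define
$$V_\omega(x,b)=\mathbb E\big[U_{z(\omega)}(x,b)\mid\omega_1,\dots,\omega_H\big],\qquad\Psi_\omega(x)=\theta\ln\sum_{b\in\mathcal B}e^{V_\omega(x,b)/\theta}.$$
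Let $\mu_{x,\omega}(b)$ be proportional to $e^{V_\omega(x,b)/\theta}$. The entropy of this distribution is at most $\ln|\mathcal B|\le s$. Hence $\Psi_\omega(x)\in[0,2]$, and
$$\mathbb E_{b\sim\mu_{x,\omega}}V_\omega(x,b)\ge\max_bV_\omega(x,b)-\epsilon/2. \tag{3}$$

Let $x'$ arise from $x$ by moving player $i$ a fraction $\lambda$ of the way to an action $a_i'$. Since $V_\omega$ is linear in $x_i$, Hoeffding's lemma gives
$$\Psi_\omega(x')-\Psi_\omega(x)\le\lambda\,\mathbb E_{b\sim\mu_{x,\omega}}\big[V_\omega(a_i',x_{-i},b)-V_\omega(x,b)\big]+\frac{\lambda^2}{2\theta}. \tag{4}$$

The *experiment at $x$* draws $\omega$, then $a\sim x$ and $b\sim\mu_{x,\omega}$. It evaluates, on $z(\omega)$, the payoff of $(a,b)$ and of every unilateral modification of $(a,b)$. This takes at most $D$ queries.

**Step 2: a stable point with a quiet frontier.** We claim that there are a level $R\in(\Lambda,H]$, values of $\omega_1,\dots,\omega_R$, and a product distribution $x$ with the following properties. Conditioned on those values, in the experiment at $x$:

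- (a) every deviation gains at most $\epsilon/2$ in expectation;
- (b) levels $R$ and $R+1$ are queried with probability at most $\eta$.

For team $B$, property (a) follows from (3) for every $x$ and every $R\le H$.

To obtain the rest, fix a pure profile $x_0$. For $t=1,\dots,T$, draw $R_t$ uniformly from the integers in $(t\Lambda,(t+1)\Lambda]$, independently of everything else, and reveal $\omega_1,\dots,\omega_{R_t}$. Condition on all that has been revealed. If some coarse deviation of team $A$ gains more than $\epsilon/2$ in the experiment at $x_{t-1}$, obtain $x_t$ by moving a fraction $\lambda$ toward it. Otherwise let $x_t=x_{t-1}$.

By (4), each move lowers the conditional expectation of $\Psi_\omega$ by at least $\lambda\epsilon/2-\lambda^2/(2\theta)=\gamma$. The expected number of moves is therefore at most $2/\gamma$. So, with probability at least $3/4$, some round makes no move.

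Let $\pi_t$ be the conditional probability, in round $t$, that the experiment at $x_{t-1}$ queries level $R_t$ or $R_t+1$. Both $x_{t-1}$ and this experiment are independent of $R_t$, so $\mathbb E\,\pi_t\le2D/\Lambda$. By Markov's inequality, $\sum_t\pi_t\le\eta$ with probability at least $1/2$.

Some outcome satisfies both events. A round without a move in that outcome proves the claim. The bit length of the resulting $x$ is polynomial in $s$ and $1/\epsilon$.

**Step 3: planting parallel paths.** Draw independent completions $\omega^1,\dots,\omega^Q$ of the fixed prefix $\omega_1,\dots,\omega_R$. Draw $b^k\sim\mu_{x,\omega^k}$ for each $k$, and let $\mu$ be uniform on $b^1,\dots,b^Q$. Build an input $z$ from the following paths:

- Path $0$ starts at the fixed node, follows the fixed prefix, and continues to level $N$ with fresh uniform names.
- Path $k$, for $1\le k\le Q$, has fresh uniform names on levels $1,\dots,R$, and follows $\omega^k$ on the remaining levels.

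The paths are disjoint except with probability at most $(Q+1)^2/N$. If they are not, queries to shared nodes are answered according to the first path containing them.

We show that $(x,\mu)$ is likely to be an $\epsilon$-equilibrium of $U_z$. First evaluate each $b^k$ on its own input $z(\omega^k)$. The gains of a fixed deviation are then independent across $k$, lie in $[-1,1]$, and have mean at most $\epsilon/2$ by (a). There are at most $2s^s$ deviations to check. By Hoeffding's inequality, with probability at least $0.9$ every average gain is at most $3\epsilon/4$.

Now replace $z(\omega^k)$ by $z$. An answer to a query changes only if the query is at level $R$ or $R+1$, or hits a node contributed by another segment. There are at most $Q$ such nodes per level, and their names are uniform and independent of $(a,b^k,\omega^k)$.

Let $\chi_k$ be the probability, over $a\sim x$, that some payoff in the experiment changes. By (b),
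$$\mathbb E\,\chi_k\le\eta+DQ/N^2\le2\eta.$$
With probability at least $0.9$, the average of the $\chi_k$ is at most $20\eta$. In that case every average gain changes by at most $40\eta=\epsilon/4$.

Thus, with probability at least $0.8-o(1)$, the input $z$ is valid and $(x,\mu)$ is an $\epsilon$-equilibrium of $U_z$.

**Step 4: the decoder fails.** The solutions of $z$ lie on levels $1$ and $N$. Condition on $b^1,\dots,b^Q$, on path $0$ up to level $H$, and on the other paths on levels $R+1,\dots,H$. This fixes $(x,\mu)$, and hence the decoder. All remaining names are still independent and uniform.

Count the decoder's output as one more query. Each query hits a path node whose name has not yet been revealed with probability at most $(Q+1)/(N^2-d)$. Barring such a hit, a query extends the known part of a path by at most one level.

Since $R>d$ and $H+d<N$, the decoder reaches a solution with probability $o(1)$. So there is a valid input on which it receives an equilibrium and fails, a contradiction. ∎

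### 4.2 Two Witnesses Are Too Many for UEOPL

Consider instances of Line$_2$ whose strings are *nodes* $(i,v)$ with $0\le i,v<N=2^h$. A node is either *inactive*, with position $\bot$, or *active*, with position $i$. We call $i$ its level. An active node below the last level has a successor on the next level. The source $w_0=(0,0)$ is always active. An input is *simple* if its active nodes form one path from the source to the last level.

**Theorem 4.2.** *Every reduction from* Line$_2$ *on these instances to* Line$_1$ *has cost $\Omega(N^{1/3})$.*

Fix a reduction of cost $d$, where we may assume $d<N/10$ and $N$ large. Write $y$ for strings of the target instance, and $\mathrm{pos}_z$, $S_z$ for its functions.

For a simple input $z$, let $C(y,z)$ consist of the nodes queried in computing $\mathrm{pos}_z(y)$, together with the successors of the active ones. Thus $|C(y,z)|\le2d$. Call $y$ *shallow in $z$* if $C(y,z)$ contains no active node of level $N/2$ or more.

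**Lemma 4.3.** *Let $z,z'$ be simple. Suppose that $y\ne y'$ are shallow in $z$ and $z'$ respectively, and that $\mathrm{pos}_z(y)=\mathrm{pos}_{z'}(y')\ne\bot$. Then $z$ and $z'$ differ on a node of $C(y,z)\cap C(y',z')$.*

**Proof.** Suppose not. Then we can fix the answers received in both computations simultaneously. For every input extending these answers, $(y,y')$ is a solution of the target.

*Mark* the source, the nodes of $C(y,z)$ active in $z$, and the nodes of $C(y',z')$ active in $z'$. Each level has at most two marked nodes, and all marked nodes lie below level $N/2$. Every active answer points to a marked node. No marked node has been declared inactive, because the two inputs agree on the intersection.

Run the decoder of $(y,y')$, and then make the at most three queries that check its output. Answer new queries as follows. An unmarked node is inactive. A marked node is active and points to a marked node of the next level; if that level has none, first mark one that has not been queried.

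The properties of the marking are preserved, except that the highest marked level may rise by one per query. It never reaches the last level. So the output is neither a dead end nor a triple of active nodes on one level. This contradicts the correctness of the reduction. ∎

**Proof of Theorem 4.2.** We use the reduction to find, with $O(d^3)$ queries, an active node of level at least $N/2$ in any simple input $z$.

Given a target position $p$, repeat the following at most $2d+1$ times. Choose a simple input $z'$ that agrees with all answers so far and has a shallow witness $y'$ of $p$; stop if there is none. Query $z$ on $C(y',z')$, and compute $\mathrm{pos}_z(y')$. If it equals $p$, return $y'$.

Suppose that $z$ has a shallow witness $y$ of $p$. Then a choice of $z'$ always exists. In an unsuccessful round we have $y'\ne y$, so by Lemma 4.3 the round queries a node of $C(y,z)$ on which $z$ and $z'$ differ. That node was not queried before. There are thus at most $2d$ unsuccessful rounds, and the routine returns a witness of $p$ after $O(d^2)$ queries.

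Binary search over $0\le p\le2^d$ now finds a witness $y$ of some position $p$ such that $p+1$ has no shallow witness in $z$. Compute $y^+=S_z(y)$ and query $C(y^+,z)$.

If $y^+$ is a witness of $p+1$, it is not shallow, and we have queried an active node of level at least $N/2$. Otherwise $y$ is a dead end. Its decoder must then output the only solution of $z$, the last node of the path, which we query.

On the other hand, an adversary can declare every node inactive except those it has already pointed to, and can always point to an unqueried node. This reveals at most one level per query, so $N/2$ queries are necessary. Hence $d^3=\Omega(N)$. ∎

**Corollary 4.4.** *Under black-box reductions, neither* TeamVsCorrelated *nor* CorrelatedVsCorrelated *is CLS-hard, and neither reduces to UEOPL.*

**Proof.** The first claim follows from Theorem 4.1, since the second problem reduces to the first. For the second claim, a reduction to UEOPL would compose with Theorem 3.3 and Lemma 2.2 to give a black-box reduction from Line$_2$ to Line$_1$. This contradicts Theorem 4.2. ∎

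## 5 Conclusions and Open Problems

At inverse-polynomial precision, correlation within a team places equilibrium computation inside CLS but leaves it UEOPL-hard. In the black-box model, the resulting problems are complete for neither class. The same proofs locate Line$_K$, for every polynomially bounded $K\ge2$, strictly between the two classes in that model. This suggests a combinatorial description of the equilibrium problems.

**Question 2.** *Does* TeamVsCorrelated *reduce to* Line$_K$ *with $K$ polynomial?*

Our hard games are defined by circuits, and their expected payoffs are only approximated. More explicit games may be easier.

**Question 3.** *Does* TeamVsCorrelated *admit an FPTAS in polymatrix games?*

Finally, with exact expectations and exponentially small $\epsilon$, the problem contains the single-adversary case and is therefore CLS-hard. The potential of Section 3.1 then has exponentially many entries, and we do not know whether membership in CLS survives.

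## A Omitted Proofs

**Proof of Lemma 2.2.** The defining problem of UEOPL (Fearnley et al., 2020) has successor, predecessor and potential circuits $S,P,V$, with $P(0)=0\ne S(0)$ and $V(0)=0$. Its solutions include:

1. a vertex $v$ with $P(S(v))\ne v$;
2. a vertex $v\ne S(v)$ with $P(S(v))=v$ and $V(S(v))\le V(v)$;
3. distinct vertices $v\neq S(v)$ and $v'\neq S(v')$ with $V(v)=V(v')$ or $V(v)<V(v')<V(S(v))$.

Let $(v,k)$ be a witness of position $k$ if $v\ne S(v)$ and $V(v)\le k<V(S(v))$. Its successor is $(v,k+1)$ if $k+1<V(S(v))$, and $(S(v),k+1)$ otherwise. The pair $(0,0)$ is a witness unless $0$ is already a solution of type 1 or 2.

Two witnesses of one position give a solution of type 3. At a dead end $(v,k)$, the vertex $v'=S(v)$ satisfies $S(v')=v'$ or $V(S(v'))\le V(v')$. If $S(v')\ne v'$, then $v'$ is a solution of type 1 or 2. If $S(v')=v'$, then $v$ is of type 1 when $P(v')\ne v$, and $v'$ is of type 1 otherwise. ∎

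**Proof of Lemma 3.4.** Fix a component and a cell. A repetition string other than the decoded one differs from the most likely content in at least $r/2$ bits. Each of these bits takes the less likely value with probability at most $1/2$. Even after one player deviates, the string therefore has probability at most $2^{1-r/2}$. A union bound over $2^\ell$ strings and $2hq^2$ cells gives $\xi$.

If all witnesses in the tables lie in $Z_0$, the referee uses only those witnesses, $w_0$, and their successors. All of these lie in $Z$, so the two games agree.

For an explicit list $W'$, the expectation $U^{W'}(x,y)$ can be computed exactly in time polynomial in $|W'|$ and the input. Indeed, a walk can end only at $0$ or at the position of a listed witness, so there are polynomially many possible walks. Different levels use independent rows and disjoint sets of players. For each tested position and each row, we need three kinds of quantities:

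- the probability that no witness is shown;
- the probability that a given witness is shown;
- the expectation of a given distance times the indicator that no witness is shown.

Each is a product, over the independent cells of the row, of directly computable terms. The expected score is a polynomial-size sum of products of these quantities.

Taking $W'=W\cap Z$ gives $U(x,y)$ within $\xi$, and gives it exactly for pure profiles. If the requested accuracy is $\tau<\xi$, then $1/\tau>2^\ell$, and we can afford to list all of $W$. ∎

**Lemma A.1.** *Under Assumption 1, with $1/\epsilon$ in unary, finding an $\epsilon$-Nash equilibrium is in PPAD.*

**Proof.** Let $\Pi$ be the Euclidean projection from $\mathbb R^s$ onto the set of mixed profiles, and let $G=(\nabla_xU,-\nabla_yU)$. The map $f(\zeta)=\Pi(\Pi\zeta-G(\Pi\zeta))$ on $[0,1]^s$ is $\mathrm{poly}(s)$-Lipschitz. If $\|f(\zeta)-\zeta\|\le\epsilon/\mathrm{poly}(s)$, then $\Pi\zeta$ is an $\epsilon$-Nash equilibrium.

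Estimate $f$ within $\epsilon/\mathrm{poly}(s)$ at the points of a grid of mesh $\epsilon/\mathrm{poly}(s)$, and interpolate linearly on Kuhn's triangulation. The interpolant is a Lipschitz self-map of the cube, is computable in polynomial time, and is uniformly within $\epsilon/\mathrm{poly}(s)$ of $f$. Finding an approximate fixed point of such a map is in PPAD (Etessami and Yannakakis, 2010). ∎
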